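\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\wdom}{\mathcal{W}}
\newcommand{\vw}{{\boldsymbol{w}}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\ea}{\bar{a}}
\newcommand{\ef}{\bar{f}}
\newcommand{\ns}{\hat{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A sharp width threshold for spurious weight densities\\ in shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
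\maketitle

\begin{abstract}
A recent proposal for training shallow networks optimizes the distribution of the inner weights so that a sampled network of width $m$ has small expected error. The outer weights are averaged least squares coefficients of an auxiliary network of width $M$. For $M \gg m$, local minimizers are expected to achieve Barron's rate.

We prove that the global infimum has this rate, but that local minimizers do not. If $M > 2m$, every single neuron is a local minimizer, for every activation and every target, and the threshold is sharp. Below the threshold, we determine the worst loss of a local minimizer for orthonormal neurons up to absolute constants. For general neurons, no choice of $M$ yields any rate. Finally, for ReLU networks, a $k$-sparse parity in $d$ variables and $4m \le M \lesssim d^k$, symmetric gradient flow from the sign initialization never improves on the zero network.
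\end{abstract}

\section{Introduction}

Barron type approximation bounds are proven by drawing the inner weights of a shallow network from a distribution $\pi$ that is adapted to the target $f$. Since this distribution is unknown, Welper \cite{Welper} suggests finding it by minimizing the sampling error
\begin{equation} \label{eq:loss-general}
  \E_{\vw \sim \pi^m} \norm{\frac1m \sum_{i=1}^m a_\pi(w_i) \sigma(w_i) - f}^2 .
\end{equation}
The neurons $\sigma(w)$, $w \in \wdom$, are elements of a Hilbert space $\hs$, and $a_\pi$ is a rule that assigns outer weights to the distribution. If $f = \int \sigma \, d\phi$ is an optimal representation and $a_\pi = d\phi/d\pi$, it is shown in \cite{Welper} that \eqref{eq:loss-general} is convex and that its local minimizers have loss at most $2|f|_B^2/m$, where $|f|_B$ is the Barron norm. This rule requires knowledge of $\phi$. We ask how much of the result survives for its computable replacement.

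\subsection{Averaged Outer Weights}

Fix an auxiliary width $M$. For $\vw \in \wdom^M$, let $P_\vw$ be the orthogonal projection onto the span of $\sigma(w_1), \dots, \sigma(w_M)$, and let $\va(\vw)$ be the vector of least Euclidean norm with
\[
  f_\vw := P_\vw f = \frac1M \sum_{i=1}^M \va_i(\vw) \sigma(w_i).
\]
The computable rule of \cite{Welper} and its loss are
\begin{align}
  \ea_\pi(w) & := \E_{w_2, \dots, w_M \sim \pi} \, \va_1(w, w_2, \dots, w_M), \notag \\
  \ell(\pi) & := \E_{\vw \sim \pi^m} \norm{\frac1m \sum_{i=1}^m \ea_\pi(w_i) \sigma(w_i) - f}^2. \label{eq:loss}
\end{align}
For local minimizers, \cite[Theorem 3.5]{Welper} gives
\begin{equation} \label{eq:source}
  \ell(\pi) \le \frac4m \left[ |f|_{B(|\delta|, \epsilon)}^2 + \pi(|\delta|) \right] + 2 \epsilon^2,
  \qquad
  \epsilon := \norm{\E_{\vw \sim \pi^M} f_\vw - f},
\end{equation}
where $\delta$ measures the deviation of $|\ea_\pi| \norm{\sigma}$ from a constant (equidistribution), and the norm is a perturbed Barron norm. The reference points out that $\pi$ might miss relevant neurons. It recommends $M \gg m$ and argues informally that $\epsilon \lesssim M^{-1/2}$ and that the perturbations become negligible \cite[Section 3.2, Appendix A]{Welper}. The natural improvement of \eqref{eq:source} would therefore be
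\begin{equation} \label{eq:hope}
  \ell(\pi) \lesssim m^{-1} |f|_B^2 \qquad \text{for all local minimizers and a suitable } M = M(m).
\end{equation}

\subsection{New Contributions}

We show that \eqref{eq:hope} is true for the global infimum and, with $M = m$, for orthonormal neurons. In general it is false, and increasing $M$ creates bad local minimizers.
\begin{enumerate}
  \item Theorem \ref{th:global}: Without perturbation terms or assumptions on the neurons,
  \[
    \inf_\pi \ell(\pi) \lesssim \left( \frac1m + \frac{\ln (2M)}{M} \right) |f|_B^2 .
  \]

  \item Theorem \ref{th:main}, Corollary \ref{cor:dirac}: Let $V \subset \hs$ be any closed subspace and let $t$ be the probability that a neuron lies outside of $V$. Then
  \[
    \frac{t}{1-t} \le \frac1m - \frac2M
    \qquad \Longrightarrow \qquad
    \ell(\pi) \ge \dist(f, V)^2 .
  \]
  Hence for $M > 2m$ all Dirac measures are local minimizers. For finitely many independent neurons, generic $f$ and slightly larger $M$, every non-empty set of neurons supports a local minimizer (Theorem \ref{th:all}).

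  \item Theorem \ref{th:orthonormal}: For orthonormal neurons, $|f|_B \le 1$ and $M < 2m$, the worst loss of a local minimizer is of exact order
  \[
    \frac1M \sqrt{\frac{m}{2m - M}} .
  \]

  \item Theorem \ref{th:no-width}: For all $m$ and $M$, some finite set of ReLU neurons has a local minimizer with $\epsilon \ge |f|_B/9$.

  \item Theorems \ref{th:parity}, \ref{th:rule}, \ref{th:weak}: The obstruction also traps gradient flow over the continuum of ReLU neurons. For sparse parities, the initialization lies behind a barrier of height $\gtrsim M/m$ on symmetric paths. Such a barrier is present for every rule $a_\pi$ that is as accurate as a sampled network of width $M$.
\end{enumerate}

These lower bounds have a common origin. If a useful new neuron has small probability $t$, the auxiliary network finds it with probability about $Mt$. This lowers the squared bias by about $2Mt$. The averaged outer weight of the neuron is of size $M$, so that the variance of the width $m$ network grows by about $M^2 t/m$. The second effect dominates if $M > 2m$. Turning this into a general theorem needs a different argument, because least squares coefficients are unbounded if neurons are nearly dependent. Our proofs of Theorems \ref{th:main} and \ref{th:parity} require no bounds on these coefficients.

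\subsection{Literature Review}

\paragraph{Approximation}
The sampling argument is due to Maurey \cite{Pisier} and was applied to networks by Barron \cite{Barron}. Sharp rates for freely chosen ReLU neurons are given in \cite{SiegelXu}. The loss \eqref{eq:loss} originates in \cite{Welper}, which is the closest earlier work. We know of no previous lower bounds for its local minimizers. The proof of Theorem \ref{th:global} uses the sign constrained refitting of the Lasso from \cite{Brinkmann, Chzhen} and a quantitative form of Carath\'eodory's elimination argument.

\paragraph{Landscape Analysis}
Finite ReLU networks have spurious local minima in parameter space \cite{SafranShamir}, for positive outer weights even under arbitrary over-parametrization \cite{Zimmermann}. These results consider small displacements of the existing neurons. Our local minimizers resist the insertion of small mass at arbitrary new neurons. For a loss that is convex in the distribution, such minimizers would be global.

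\paragraph{Mean Field Limits}
Convexity in the distribution underlies the global convergence results \cite{ChizatBach, Mei}. In the two-timescale limit \cite{MarionBerthier}, it is preserved if the outer weights minimize the same ridge regularized objective as the inner ones \cite[Section 3]{TakakuraSuzuki}. In \eqref{eq:loss} the two layers minimize different objectives.

\paragraph{Averaged Least Squares}
For Gaussian models, averages of least squares fits with random features behave like ridge regression \cite{Jacot, LeJeune}. Inequality \eqref{eq:ridge} below is an elementary one sided version of this principle.

\paragraph{Sparse Parities}
Parities are a standard test for feature learning \cite{Barak, SuzukiWu}. We take the sign initialization from \cite{Barak}. The dimension count that limits fixed features is well known, see e.g.\ \cite{Barron, Hsu}. The preservation of symmetries by mean field gradient flows is studied in \cite{HajjarChizat}.

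\subsection{Notations}

The Hilbert space $\hs$ is real and separable, $\wdom$ is a Borel subset of a Euclidean space, and $\sigma \colon \wdom \to \hs \setminus \{0\}$ is measurable. We write $\ns := \sigma / \norm{\sigma}$, $[N] := \{1, \dots, N\}$ and $\pi(h) := \int h \, d\pi$. The Barron norm $|f|_B$ is the infimum of $\int \norm{\sigma} \, d|\phi|$ over signed measures with $f = \int \sigma \, d\phi$.

Unless stated otherwise, local minimizers refer to the total variation distance on probability measures. They satisfy the first order conditions that are used in \cite{Welper}. The weak topology is considered in Section \ref{sec:practical}.

\section{Averaged Loss and Approximation}

\subsection{Bias and Variance}

Let $Y_\pi := \ea_\pi \sigma$. We set $\ell(\pi) = \infty$ unless $\E \norm{\va_1(\vw) \sigma(w_1)} < \infty$ and $Y_\pi \in L^2(\pi; \hs)$. Permuting $\vw$ permutes $\va(\vw)$, and therefore
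\begin{equation} \label{eq:mean}
  \ef_\pi := \pi(Y_\pi) = \E_{\vw \sim \pi^M} P_\vw f .
\end{equation}
By independence of the samples,
\begin{equation} \label{eq:bias-variance}
  \ell(\pi) = \epsilon(\pi)^2 + \frac1m \Var(\pi),
  \quad
  \epsilon(\pi) = \norm{\ef_\pi - f},
  \quad
  \Var(\pi) := \pi\left( \norm{Y_\pi - \ef_\pi}^2 \right).
\end{equation}
We drop $\pi$ from the notation when it is fixed.

\subsection{Approximation: Global Infimum}

The first result shows that good distributions exist, so that the local minimizers found later are indeed spurious. It is proven in Appendix \ref{app:global}.

\begin{theorem} \label{th:global}
  Let $m, M, n$ be positive integers with $M \ge 6 n \ln n$. Then
  \[
    \inf_\pi \ell(\pi) \le \left( \frac{400}{m} + \frac5n \right) |f|_B^2 .
  \]
  In particular, $\inf_\pi \ell(\pi) \le C \left( m^{-1} + M^{-1} \ln(2M) \right) |f|_B^2$ with an absolute constant $C$.
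\end{theorem}

\subsection{Example}
\label{sec:example}

Let $\sigma_1, \dots, \sigma_N$ be orthonormal, $f = \sum_j f_j \sigma_j$ and $\pi = \sum_j p_j \delta_j$. For $p \in [0,1]$, put
\[
  s := 1-p, \qquad q := 1 - s^M, \qquad K := q/p = 1 + s + \dots + s^{M-1}.
\]
Neuron $j$ occurs in the auxiliary network with probability $q(p_j)$, so that $\ea_\pi(j) = f_j K(p_j)$ by \eqref{eq:mean}. Thus
\begin{equation} \label{eq:psi}
  \ell(\pi) = \sum_j f_j^2 \psi(p_j),
  \qquad
  \psi(p) := s^{2M} + \frac1m \left( \frac{q^2}{p} - q^2 \right).
\end{equation}
Differentiating, we obtain
\begin{equation} \label{eq:dpsi}
  \begin{aligned}
    - m \psi'(p)
    & = K^2 - 2 K M s^M + 2 m M s^{2M-1} \\
    & = \left( K - M s^M \right)^2 + M s^{2M-1} (2m - M + Mp).
  \end{aligned}
\end{equation}
For $M \le 2m$ the function $\psi$ is strictly decreasing. For $M > 2m$ we have $\psi'(0) = M(M-2m)/m > 0$, and a rarely sampled neuron is worse than an absent one.

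\section{Main Results}

\subsection{Large Auxiliary Width}

The threshold in the example holds for arbitrary neurons, however ill conditioned. The proof is in Appendix \ref{app:main}.

\begin{theorem} \label{th:main}
  Let $f = f_0 + r$ with $\ip{f_0, r} = 0$. Let $\pi$ have finite loss and set $t := \pi\{w : \ip{r, \sigma(w)} \ne 0\}$. If $t < 1$ and
  \[
    \gamma := \frac1m - \frac2M - \frac{t}{1-t} \ge 0,
  \]
  then
  \[
    \ell(\pi) \ge \norm{r}^2 + \gamma \Var(\pi).
  \]
\end{theorem}

The statement in the introduction follows if $f_0$ is the projection of $f$ onto $V$. For $V = \real \sigma(w_0)$, the Dirac measure $\delta_{w_0}$ has $t = 0$ and loss $\norm{r}^2$. Since $t \le 1 - \pi\{w_0\}$ for all $\pi$, we obtain the following.

\begin{corollary} \label{cor:dirac}
  Let $M > 2m$. For all $\sigma$, $f$ and $w_0 \in \wdom$, the measure $\delta_{w_0}$ is a local minimizer of \eqref{eq:loss}, on a neighborhood whose radius depends only on $m$ and $M$. It satisfies $\ell = \epsilon^2 = \dist(f, \real \sigma(w_0))^2$.
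\end{corollary}

Two orthonormal neurons with $f = \sigma_2$ show that the constants cannot be improved. The measure $(1-t) \delta_1 + t \delta_2$ has loss $\psi(t)$, so that the corollary fails for every $M \le 2m$. Moreover, $\psi(t) \to (1-t)/(mt)$ for $M \to \infty$ and $t > 0$, so that the range $t/(1-t) \le 1/m$ is optimal in this limit.

Dirac measures are exactly equidistributed and satisfy the non-oscillation hypothesis of \cite[Corollary A.2]{Welper} with constant one. They are consistent with \eqref{eq:source}, because $\epsilon$ does not decay in $M$.

The effect is not confined to single neurons. For $\wdom = [N]$, linearly independent $\sigma_j = \sigma(j)$ and $S \subset [N]$, let $P_S$ be the projection onto the span of $\sigma_j$, $j \in S$. Define $c^S \in \real^N$ by $P_S f = \sum_j c_j^S \sigma_j$. The next theorem is proven in Appendix \ref{app:all}.

\begin{theorem} \label{th:all}
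  Let $\sigma_1, \dots, \sigma_N$ be linearly independent and assume that $c_j^S \ne 0$ for all $j \in S \subset [N]$. There is an $M_0$, depending only on $\sigma$ and $f$, such that for $M \ge 2m + M_0$ each of the $2^N - 1$ non-empty sets $S \subset [N]$ is the support of a local minimizer.
\end{theorem}

The assumption only excludes targets on finitely many hyperplanes. By \eqref{eq:mean}, the local minimizer with support $S$ has $\epsilon \ge \norm{f - P_S f}$.

\subsection{Small Auxiliary Width}

For orthonormal neurons, the landscape is benign below the threshold and degrades as $M$ approaches it. Let $\mathcal{L}(m, M)$ be the supremum of $\ell(\pi)$ over all finite orthonormal sets of neurons, all $f$ with $|f|_B \le 1$ and all local minimizers $\pi$. The following is shown in Appendix \ref{app:orthonormal}.

\begin{theorem} \label{th:orthonormal}
  For $1 \le M < 2m$, we have
  \[
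    \frac{1}{8M} \sqrt{\frac{m}{2m-M}} \le \mathcal{L}(m, M) \le \frac{8}{M} \sqrt{\frac{m}{2m-M}} .
  \]
  For $M \ge 2m$, we have $\mathcal{L}(m, M) \ge 1$.
\end{theorem}

Hence, for orthonormal neurons \eqref{eq:hope} holds if and only if $M/m$ stays in a compact subset of $(0,2)$. At $M = 2m-1$ the worst loss is of order $m^{-1/2}$, and at $M = 2m$ it does not decay. This suggests the choice $M = m$. Without orthogonality, neither this nor any other choice works, see Appendix \ref{app:no-width}.

\begin{theorem} \label{th:no-width}
  For all $m, M \ge 1$, there are a finite set of ReLU neurons on a Boolean cube of dimension at most four, a target $f \ne 0$ and a local minimizer $\pi$ with
  \[
    \ell(\pi) \ge \epsilon(\pi)^2 \ge \frac{1}{81} |f|_B^2 .
  \]
  For $M \ge 6$, four neurons are sufficient.
\end{theorem}

\section{Consequences for practical algorithms}
\label{sec:practical}

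In \cite[Section 4]{Welper}, the loss is minimized by Wasserstein gradient flow and its particle version. These move mass continuously in $\wdom$ and could therefore leave a local minimizer in total variation. To cover them, we call a weakly continuous curve $(\pi_\tau)$ of probability measures a \emph{path}, and a \emph{descent path} if $\ell(\pi_\tau) \le \ell(\pi_0)$ for all $\tau$. All proofs for this section are in Appendix \ref{app:training}.

\paragraph{Sparse Parities}

Let $\hs = L^2(\{\pm1\}^d)$ with the uniform probability measure, and
\[
  \sigma(v, b)(x) = \relu(v^T x - b), \qquad f(x) = x_1 \cdots x_k ,
\]
where $\wdom = \{(v,b) : b < \norm{v}_1\}$ consists of all non-zero neurons. We assume that $d$ is odd and $k$ is even, with $2 \le k \le d/2$. The initial distribution $\pi_0$ is uniform on $\{\pm 1\}^d \times \{1/2\}$. A measure is \emph{symmetric} if it is invariant under all sign changes of the coordinates of $v$, and a path is symmetric if all its measures are.

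Particle gradient flow from the $2^d$ atoms of $\pi_0$ is locally well posed, and it is a symmetric descent path for as long as it exists and is unique (Lemma \ref{lemma:init}). Good symmetric measures exist as well. Let $\pi_*$ be uniform on the weights with $v \in \{\pm 1\}^k \times \{0\}^{d-k}$ and $b = k-1$. These neurons are indicators of disjoint sets, so that $|f|_B \le 2^{k/2}$. For $M \ge m$, formula \eqref{eq:psi} gives
\[
  \ell(\pi_*) = \psi(2^{-k}) \le 2^{k+1}/m,
\]
independently of $d$. Nevertheless, gradient flow makes no progress.

\begin{theorem} \label{th:parity}
  Let $N_{d,k} := \binom{d}{k} / (12 k^{5/2})$ and assume that
  \begin{equation} \label{eq:range}
    M > 2m, \qquad 4 M^3 \le (M - 2m)^2 N_{d,k} .
  \end{equation}
  Then every symmetric descent path from $\pi_0$ satisfies, for all $\tau$,
  \[
    \ell(\pi_\tau) \ge 1 = \norm{f}^2,
    \qquad
    \E_{\vw \sim \pi_\tau^M} \norm{f_\vw - f}^2 \ge 1 - \frac{2M^2}{(M-2m) N_{d,k}} .
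  \]
  Every symmetric path from $\pi_0$ to a measure with loss less than one contains a measure with loss at least $M^2 / (4m(M-m))$.
\end{theorem}

Condition \eqref{eq:range} holds if $4m \le M \le N_{d,k}/16$. In the regime $M \gg m$, the method thus needs an auxiliary width of order $d^k$, for fixed $k$, before it can beat the zero network. At this width no training is needed: by \eqref{eq:ridge} and \eqref{eq:G0}, for $M \ge 12 k^{5/2} \binom{d}{k}$ the initial distribution already has $\E \norm{f_\vw - f}^2 \le 1/2$.

\paragraph{Other Outer Weights}

The framework of \cite{Welper} also admits coefficients other than least squares. The barrier only depends on their accuracy. We say that a rule $\pi \mapsto a_\pi$ is \emph{$M$-accurate} if
\[
  \norm{\pi(a_\pi \sigma) - f}^2 \le \frac1M \pi\left( \norm{a \sigma}^2 \right)
  \qquad \text{for all $\pi$ and all $a$ with } \pi(a \sigma) = f .
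\]
The averaged weights $\ea_\pi$ have this property by \eqref{eq:mean}, Jensen's inequality and Maurey sampling.

\begin{theorem} \label{th:rule}
  In the parity problem, let $M \le 4 \binom{d}{k}$ and consider the loss \eqref{eq:loss-general} for any $M$-accurate rule. Every symmetric path from $\pi_0$ to a measure with loss less than $1 - 8m/M$ contains a measure with loss at least $M/(32m)$.
\end{theorem}

In contrast, if $a_\pi$ minimizes \eqref{eq:loss-general} for the given $\pi$, the loss decreases along the entire line segment from $\pi_0$ to $\pi_*$, see Appendix \ref{app:rule}.

\paragraph{Paths without Symmetry}

The last result makes no symmetry assumption. It uses the one dimensional neurons from \cite[Section 2.3]{Welper}, and shows that an initialization with full support does not prevent trapping.

\begin{theorem} \label{th:weak}
  Let $M > 2m$, $\hs = L^2(0,1)$, $\wdom = [0,1)$ and $\sigma(w)(x) = \relu(x-w)$. Let $f = \alpha \sigma(1/2) + r$, where $\alpha \ne 0$ and $r$ is supported in $[0, 1/4]$. There are a weakly open neighborhood $\mathcal{U}$ of $\delta_{1/2}$ and an $\eta > 0$ such that:
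  \begin{enumerate}
    \item $\ell(\pi) \ge \ell(\delta_{1/2}) = \norm{r}^2$ for all $\pi \in \mathcal{U}$.
    \item Descent paths that start in $\mathcal{U}$ with loss at most $\norm{r}^2 + \eta$ remain in $\mathcal{U}$.
    \item There are such starting points with full support.
  \end{enumerate}
\end{theorem}

If $r$ is a hat function, $f$ is a network with four neurons, and the relative error $\norm{r} / \norm{f}$ tends to one for $\alpha \to 0$.

\section{Conclusion}

With averaged least squares weights and large auxiliary width, the infimum of the sampling loss has Barron's rate. The same choice makes rare neurons expensive: beyond $M = 2m$, every single neuron is a local minimizer, and gradient flow can fail to learn an XOR. The bias term in \eqref{eq:source} cannot be removed by any choice of $M$, whereas for orthonormal neurons it can be removed with $M = m$.

Three questions remain. We do not know if the logarithm in Theorem \ref{th:global} is necessary. For $M \le 2m$, our examples use finitely many neurons rather than all ReLU neurons. Finally, Theorem \ref{th:parity} does not cover algorithms that break the symmetry, for example by noise or by a random subset of particles.

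\appendix

\section{Auxiliary Results}

In this section, $\sigma_1, \dots, \sigma_N$ are linearly independent and we identify $\pi = \sum_j p_j \delta_j$ with the vector $p$. Let $T$ and $T'$ be the sets of indices that occur in $M$ and $M-1$ independent draws from $p$, respectively, and define $\phi(p) := \E \, c^T$.

\begin{lemma} \label{lemma:finite}
  We have $\ef = \sum_j \phi_j \sigma_j$, and the loss is a polynomial in $p$, given by
  \begin{equation} \label{eq:finite}
    m \ell(p) = m \norm{\ef - f}^2 - \norm{\ef}^2 + \sum_{p_j > 0} \norm{\sigma_j}^2 \frac{\phi_j^2}{p_j} .
  \end{equation}
  If $p_v = 0$ and $\partial_v$ denotes the derivative along $(1-t) p + t \delta_v$ at $t = 0$, then
  \begin{align}
    \partial_v \phi & = M \left( \E \, c^{T' \cup \{v\}} - \E \, c^T \right), \label{eq:dphi} \\
    m \, \partial_v \ell & = 2 \ip{m(\ef - f) - \ef, \partial_v \ef} + \norm{\sigma_v}^2 (\partial_v \phi_v)^2
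    + \sum_{p_j > 0} \norm{\sigma_j}^2 \frac{2 \phi_j \partial_v \phi_j + \phi_j^2}{p_j}. \label{eq:dloss}
  \end{align}
\end{lemma}

\begin{proof}
  Linear independence gives $c_j^T = \frac1M \sum_{i : w_i = j} \va_i(\vw)$. Taking expectations and using permutation symmetry, we obtain $\phi_j = p_j \ea_\pi(j)$, so that \eqref{eq:finite} follows from \eqref{eq:bias-variance}. Only samples that contain $j$ contribute to $\phi_j$. Hence $\phi_j$ is a polynomial divisible by $p_j$, and $\phi_j^2/p_j$ is a polynomial that vanishes for $p_j = 0$.

  Along the segment, the index $v$ is drawn never with probability $1 - Mt + O(t^2)$ and exactly once with probability $Mt + O(t^2)$. This shows \eqref{eq:dphi}. Since $\phi_v^2/t = t (\partial_v \phi_v)^2 + O(t^2)$, differentiation of \eqref{eq:finite} yields \eqref{eq:dloss}.
\end{proof}

By \eqref{eq:finite}, the loss does not change if we multiply linearly independent neurons by non-zero scalars.

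\begin{lemma} \label{lemma:criterion}
  Let $p$ have support $S$ and be a local minimizer among the measures on $S$. If $\partial_v \ell(p) > 0$ for all $v \notin S$, then $p$ is a local minimizer.
\end{lemma}

\begin{proof}
  Measures near $p$ have the form $(1-t) p' + t \nu$, with small $t$, a probability $p'$ on $S$ close to $p$, and a probability $\nu$ on the complement. For $(p', t) \to (p, 0)$, the $t$-derivative of the loss converges to $\sum_v \nu_v \partial_v \ell(p) \ge \min_{v \notin S} \partial_v \ell(p) > 0$, uniformly in $\nu$. Hence $\ell((1-t) p' + t \nu) \ge \ell(p') \ge \ell(p)$ near $p$.
\end{proof}

\section{Proof of Theorem \ref{th:global}: Global Infimum}
\label{app:global}

By homogeneity, it is sufficient to prove $\inf \ell \le 400/m + 5/n$ for $f = \int \sigma \, d\phi$ with $\int \norm{\sigma} \, d|\phi| = 1$. Then $f$ is the mean of a random unit vector of the form $\pm \ns(w)$. Thus $\norm{f} \le 1$, and by sampling there are vectors $\zeta_1, \dots, \zeta_n$ of this form with $\| f - \frac1n \sum_j \zeta_j \|^2 \le 1/n$.

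\paragraph{Bounded Coefficients}
Let $x \in [0, \infty)^n$ minimize $\| f - \sum_j x_j \zeta_j \|^2 + \frac2n \sum_j x_j$, with residual $r := f - \sum_j x_j \zeta_j$ and support $\Lambda$. The minimum is at most $3/n$, and $\ip{r, \zeta_j} = 1/n$ for $j \in \Lambda$. Consequently
\[
  \norm{r}^2 \le 3/n, \qquad n \ip{r, f} = n \norm{r}^2 + \sum_j x_j \le 3 .
\]
Next, choose $S \subset \Lambda$ to minimize
\[
  J(S) := \dist\left(f, \cone\{\zeta_j : j \in S\}\right)^2 + |S|/n^2 .
\]
Then $J(S) \le J(\Lambda) \le 4/n$. If $S$ is empty, any Dirac measure has loss at most $\norm{f}^2 \le 4/n$ and we are done. Otherwise, let $g = \sum_{j \in S} c_j \zeta_j$, $c \ge 0$, be the point of the cone closest to $f$. By minimality of $J(S)$, all $c_j$ are positive. Therefore $f - g$ is orthogonal to all $\zeta_j$, $j \in S$, and $c$ is an unconstrained least squares solution. Moreover,
\[
  \norm{c}_1 = n \ip{r, g} \le n \ip{r, f} + n \norm{r} \norm{f - g} \le 3 + 2 \sqrt3 \le 7 .
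\]

\paragraph{Stability}
Let $y \in \real^S$ with $\norm{y}_\infty = 1$. After a change of sign, some $y_i$ equals one. With $\lambda := \min_{y_j > 0} c_j / y_j \le 7$, the vector $c - \lambda y$ is non-negative and has a zero entry. By orthogonality, its squared error is $\norm{f-g}^2 + \lambda^2 \| \sum_j y_j \zeta_j \|^2$. Minimality of $J(S)$ forces the last term to be at least $1/n^2$. Hence
\[
  \norm{y}_\infty \le 7n \Big\| \sum_{j \in S} y_j \zeta_j \Big\| \qquad \text{for all } y \in \real^S .
\]
In particular, the $\zeta_j$, $j \in S$, are linearly independent, so that we can use Lemma \ref{lemma:finite} with these vectors as neurons. Since $\norm{P_T f} \le 1$, we have $\|c^T\|_\infty \le 7n$ for all $T \subset S$.

\paragraph{Choice of the Distribution}
Set $p_j := \frac{1}{2|S|} + \frac{c_j}{2 \norm{c}_1}$ for $j \in S$. The probability that $M$ draws miss an element of $S$ is at most $n e^{-M/(2n)} \le n^{-2}$. Thus
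\[
  \epsilon^2 \le \E \norm{P_T f - f}^2 \le 4/n + 1/n^2 \le 5/n,
  \qquad
  |\phi_j(p)| \le c_j + 7/n .
\]
It follows that
\[
  \Var \le \sum_{j \in S} \frac{\phi_j(p)^2}{p_j}
  \le 2 \sum_{j \in S} \frac{c_j^2}{p_j} + \frac{98}{n^2} \sum_{j \in S} \frac{1}{p_j}
  \le 4 \norm{c}_1^2 + 196 \le 400 .
\]
With \eqref{eq:bias-variance}, this shows the first claim. For the second, choose $n = \max\{1, \lfloor M / (6 \ln(2M)) \rfloor\}$.

\section{Proof of Main Results: Large Auxiliary Width}

\subsection{Proof of Theorem \ref{th:main}: Lower Bound}
\label{app:main}

Abbreviate $P := P_\vw$ with $\vw \sim \pi^M$, and
\[
  \xi := Y - f_0, \qquad X := \ip{r, \ef}, \qquad \Gamma := \norm{\ef - f_0}^2, \qquad Z := \E \norm{Pr}^2 .
\]
Then $\pi(\norm{\xi}^2) = \Gamma + \Var$ and $\epsilon^2 = \norm{r}^2 + \Gamma - 2X$. By \eqref{eq:bias-variance}, we have to show that
\begin{equation} \label{eq:goal}
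  2X \le \Gamma + \left( \frac2M + \frac{t}{1-t} \right) \Var .
\end{equation}
For $t = 0$ we have $X = 0$, so let $t > 0$. The proof combines two identities. From \eqref{eq:mean}, we have $X = \E \ip{r, P(r + f_0)}$, that is
\begin{equation} \label{eq:id1}
  \E \ip{Pr, f_0} = X - Z .
\end{equation}
Since $Y(w_i)$ is a multiple of $\sigma(w_i)$, it lies in the range of $P$. Therefore
\begin{equation} \label{eq:id2}
  \ip{Pr, \xi(w_i)} = \ip{r, Y(w_i)} - \ip{Pr, f_0}, \qquad i \in [M].
\end{equation}

First, we average \eqref{eq:id2} over $i$ and take expectations. By \eqref{eq:id1}, the Cauchy--Schwarz inequality and independence,
\[
  Z = \E \Big\langle Pr, \frac1M \sum_{i=1}^M \xi(w_i) \Big\rangle \le Z^{1/2} \left( \Gamma + \frac1M \Var \right)^{1/2},
\]
so that
\begin{equation} \label{eq:Z}
  Z \le \Gamma + \frac1M \Var .
\end{equation}

Second, we use \eqref{eq:id2} for a random index. Let $A := \{w : \ip{r, \sigma(w)} \ne 0\}$ and let $\mathcal{E}$ be the event that some $w_i$ belongs to $A$. On this event, let $v$ be the first such sample. Summing over its position, we find for integrable $h$ that
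\[
  \E \left[ \one_{\mathcal{E}} h(v) \right] = K \int_A h \, d\pi, \qquad K := \sum_{i=0}^{M-1} (1-t)^i .
\]
Because $\ip{r, Y}$ vanishes outside of $A$, this gives $\E[\one_{\mathcal{E}} \ip{r, Y(v)}] = KX$. Outside of $\mathcal{E}$ we have $Pr = 0$. Hence \eqref{eq:id1} and \eqref{eq:id2} imply
\[
  KX - (X - Z) = \E \left[ \one_{\mathcal{E}} \ip{Pr, \xi(v)} \right]
  \le \sqrt{Z \cdot K (\Gamma + \Var)}
  \le \frac12 \left( KZ + \Gamma + \Var \right),
\]
or equivalently
\begin{equation} \label{eq:KX}
  2 (K-1) X \le (K-2) Z + \Gamma + \Var .
\end{equation}

It remains to estimate $K$. Bernoulli's inequality $(1-t)^{-M} \ge 1 + Mt/(1-t)$ yields $K \ge M/(1 + (M-1)t) > 1$, and thus
\begin{equation} \label{eq:K}
  \frac{M-1}{M(K-1)} \le \frac1M + \frac{t}{1-t} .
\end{equation}
Since $\gamma \ge 0$, the right hand side is at most $1/m - 1/M \le (M-1)/M$, so that $K \ge 2$. We can therefore insert \eqref{eq:Z} into \eqref{eq:KX} and divide by $K-1$ to obtain
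\[
  2X \le \Gamma + \left( \frac1M + \frac{M-1}{M(K-1)} \right) \Var .
\]
Together with \eqref{eq:K}, this is \eqref{eq:goal}.

\subsection{Proof of Theorem \ref{th:all}: Arbitrary Supports}
\label{app:all}

All constants in this proof depend only on $\sigma$ and $f$, and we use $m \le M$ throughout. Fix $S \ne \emptyset$. The strictly convex function
\[
  \Phi(p) := \sum_{j \in S} \norm{\sigma_j}^2 (c_j^S)^2 / p_j
\]
has a unique minimizer among the probabilities on $S$, with entries proportional to $|c_j^S| \norm{\sigma_j} > 0$. Let $\mathcal{B}$ be a compact neighborhood of it among these probabilities, on which all $p_j$, $j \in S$, are positive. Uniformly on $\mathcal{B}$, the events $T \ne S$ and $T' \ne S$ have probability $O(e^{-\beta M})$ for some $\beta > 0$. By \eqref{eq:finite},
\[
  m \ell(p) = m \norm{f - P_S f}^2 - \norm{P_S f}^2 + \Phi(p) + O(M e^{-\beta M}).
\]
For large $M$, the minimum of $\ell$ over $\mathcal{B}$ is thus attained at a relatively interior point $p$, which is a local minimizer among the measures on $S$.

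Let $v \notin S$, $c := c^{S \cup \{v\}}$ and $h := P_{S \cup \{v\}} f - P_S f = c_v (I - P_S) \sigma_v$. By \eqref{eq:dphi}, we have $\partial_v \phi = M(c - c^S)$ and $\partial_v \ef = M h$, up to errors $O(M e^{-\beta M})$. Since $\ip{P_S f - f, h} = - \norm{h}^2$ and $\norm{h} \le |c_v| \norm{\sigma_v}$, formula \eqref{eq:dloss} gives
\[
  m \, \partial_v \ell(p) = - 2 m M \norm{h}^2 + M^2 c_v^2 \norm{\sigma_v}^2 + O(M)
  \ge M \left[ (M - 2m) c_v^2 \norm{\sigma_v}^2 - C \right].
\]
As $c_v \ne 0$, this is positive for $M - 2m \ge M_0$. Lemma \ref{lemma:criterion} concludes the proof, because there are only finitely many $S$ and $v$.

\section{Proof of Main Results: Small Auxiliary Width}

\subsection{Proof of Theorem \ref{th:orthonormal}: Orthonormal Neurons}
\label{app:orthonormal}

We use the notations of Section \ref{sec:example} and set $D := -\psi'$ and $\omega := (2m - M)/m$. Note that $|f|_B = \sum_j |f_j|$ and, by \eqref{eq:dpsi}, $D(0) = M \omega$ and $D(1) = 1/m$.

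\paragraph{Upper Bound}
Let $M < 2m$. The first line of \eqref{eq:dpsi}, with $pK \le 1$ and $s^{2M-1} \le e^{-Mp}$, gives
\begin{equation} \label{eq:D-upper}
  p^2 D(p) \le \frac1m + 2 M p^2 e^{-Mp} \le \frac1m + \frac2M \le \frac4M .
\end{equation}
The second line gives $D \ge 0$, $s^M \le \sqrt{D/(M\omega)}$ and $K \le M s^M + \sqrt{mD}$. Using $M \omega \le m$, we conclude that
\begin{equation} \label{eq:psi-D}
  \psi \le s^M + \frac{K}{m} \le \left( 1 + \frac{M}{m} \right) s^M + \sqrt{\frac{D}{m}} \le 4 \sqrt{\frac{D}{M \omega}} .
\end{equation}
At a local minimizer, moving mass from an index with $p_j > 0$ to any other index does not decrease the loss to first order. Hence there is a $\lambda \ge 0$ with $|f_j| \sqrt{D(p_j)} \le \lambda$ for all $j$, with equality if $p_j > 0$. By \eqref{eq:D-upper},
\[
  \lambda = \sum_j |f_j| \, p_j \sqrt{D(p_j)} \le \frac{2}{\sqrt{M}},
\]
and by \eqref{eq:psi-D},
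\[
  \ell = \sum_j f_j^2 \psi(p_j) \le \frac{4 \lambda}{\sqrt{M \omega}} \sum_j |f_j| \le \frac{8}{M \sqrt{\omega}} .
\]

\paragraph{Lower Bounds}
For $N = 2M$ and $f_j = 1/N$, every $\pi$ satisfies $\sum_j q(p_j) \le M$, and thus by the Cauchy--Schwarz inequality
\begin{equation} \label{eq:bias-lower}
  \epsilon^2 = \frac{1}{N^2} \sum_j (1 - q(p_j))^2 \ge \frac{1}{8M} .
\end{equation}
This applies to a global minimizer, which exists by compactness. It proves the lower bound for $M \le m$, where $\omega \ge 1$.

For the remaining cases, we consider $\pi = \delta_1$. By Lemma \ref{lemma:criterion}, this is a local minimizer if
\[
  \partial_v \ell = f_1^2/m - M \omega f_v^2 > 0 \qquad \text{for all } v \ne 1 .
\]
For $m < M < 2m$, we have $m M \omega \ge 1$ and can choose an integer $n$ with $\sqrt{m M \omega} < n \le 2 \sqrt{m M \omega}$. The target $f_1 = 1/2$, $f_2 = \dots = f_{n+1} = 1/(2n)$ satisfies the condition, and
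\[
  \ell(\delta_1) = \frac{1}{4n} \ge \frac{1}{8 \sqrt{m M \omega}} \ge \frac{1}{8 M \sqrt{\omega}} .
\]
For $M \ge 2m$, we have $\omega \le 0$ and the condition holds for $(f_1, f_2) = (\theta, 1 - \theta)$ with any $\theta \in (0,1)$. The loss $(1 - \theta)^2$ is arbitrarily close to one.

\subsection{Proof of Theorem \ref{th:no-width}: ReLU Neurons}
\label{app:no-width}

The $16$ neurons $\relu(2 v^T x - 4)$, $v \in \{\pm 1\}^4$, are orthonormal on $\{\pm 1\}^4$. For $M \le 5$, we select $2M$ of them, and \eqref{eq:bias-lower} gives $\epsilon^2 \ge |f|_B^2/40$ at a global minimizer.

Now fix $M \ge 6$ and $m$. For small $\theta > 0$, consider on $\{\pm 1\}^3$ the functions
\[
  \sigma_1 = 1 + \theta x_1, \quad
  \sigma_2 = 1 - \theta x_1, \quad
  \sigma_3 = 3 + x_1 + x_2 - x_3, \quad
  \sigma_4 = 3 + x_1 + x_2 .
\]
They are affine and non-negative, hence ReLU neurons, and they are linearly independent. The target
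\[
  f := \sigma_1 - \sigma_2 - \sigma_3 + \sigma_4 = 2 \theta x_1 + x_3
\]
has $|f|_B = 2 \sqrt{1 + \theta^2} + \sqrt{12} + \sqrt{11} \le 9$ for $\theta \le 1/3$. The measure $p^* := (\frac12, \frac12, 0, 0)$ has $\epsilon \ge \norm{x_3} = 1$. We verify the conditions of Lemma \ref{lemma:criterion} for sufficiently small $\theta$.

\paragraph{Neurons 1, 2 and 4}
If $\{1,2\} \subset T \subset \{1,2,4\}$, then $P_T f = 2 \theta x_1$ and $c^T = (1,-1,0,0)$. For the other subsets of $\{1,2,4\}$, we have $P_T f = O(\theta)$ and uniformly invertible Gram matrices, so that $c^T = O(\theta)$. By \eqref{eq:finite}, on the face $p_3 = 0$ the polynomial $m \ell$ converges for $\theta \to 0$, with all derivatives, to $m + \Psi$, where
\[
  \Psi := Q^2 \left( \frac{1}{p_1} + \frac{1}{p_2} \right),
  \qquad
  Q := 1 - (1-p_1)^M - (1-p_2)^M + p_4^M .
\]
Here $Q$ is the probability that both $1$ and $2$ are drawn. The reflection $x \mapsto -x$ exchanges $\sigma_1$ and $\sigma_2$ and maps $f$ to $-f$. Hence, for every $\theta$, the point $p^*$ is critical on the edge $p_1 + p_2 = 1$, and $\phi_1(p^*) = - \phi_2(p^*)$. At $p^*$, the second derivative of $\ln \Psi$ along this edge and the derivative $\partial_4 \ln \Psi$ are
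\[
  8 - \frac{16 M (M-1)}{2^M - 2}
  \qquad \text{and} \qquad
  1 - \frac{4M}{2^M - 2},
\]
respectively. Both are positive for $M \ge 6$. For small $\theta$, it follows that $p^*$ is a local minimizer on the edge and that $\partial_4 \ell(p^*) > 0$.

\paragraph{Neuron 3}
For $T = \{1,2,3\}$, the neurons span $1$, $x_1$ and $x_2 - x_3$, so that $P_T f = 2 \theta x_1 - \frac12 (x_2 - x_3)$. Comparing coefficients, we find
\[
  c_3^T = - \frac12, \qquad c_1^T - c_2^T = 2 + \frac{1}{2 \theta} .
\]
For proper subsets of $\{1,2,3\}$, the coefficients remain bounded as $\theta \to 0$. By \eqref{eq:dphi},
\[
  \partial_3 \phi_3 = O(1), \qquad \partial_3 (\phi_1 - \phi_2) = \frac{M (1 - 2^{2-M})}{2 \theta} + O(1).
\]
Moreover, $\|\ef\| \le \norm{f}$ and $\|\partial_3 \ef\| \le 2 M \norm{f}$, since projections are contractions. Thus \eqref{eq:dloss} reduces to
\[
  m \, \partial_3 \ell(p^*) = 4 (1 + \theta^2) \, \phi_1 \, \partial_3 (\phi_1 - \phi_2) + O(1).
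\]
Because $\phi_1 \to 1 - 2^{1-M} > 0$, this tends to $+\infty$ for $\theta \to 0$, which completes the proof.

\section{Training}
\label{app:training}

\subsection{Symmetric Measures}

In the parity problem, define
\[
  F(w) := \ip{f, \ns(w)} \ns(w), \qquad G(\pi) := \pi\left( \ip{f, \ns}^2 \right) = \pi\left( \norm{F}^2 \right).
\]
The integrand is bounded and continuous on $\wdom$, so that $G$ is weakly continuous. Neurons are non-negative and $f$ takes each of the values $\pm 1$ with probability $1/2$. By the Cauchy--Schwarz inequality, this implies $G \le 1/2$.

For $u \in \{\pm 1\}^d$, let $u w := (u \odot v, b)$ and $(U_u h)(x) := h(u \odot x)$, with the component-wise product $\odot$. Then $U_u$ is unitary and self adjoint, $\sigma(uw) = U_u \sigma(w)$, and $U_u f = f(u) f$. By the Fourier--Walsh expansion, the multiples of $f$ are the only functions with $U_u h = f(u) h$ for all $u$.

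\begin{lemma} \label{lemma:symmetric}
  Let $\pi$ be symmetric and $G = G(\pi) > 0$. Then $\pi(F) = G f$. For arbitrary outer weights, let $Y := a_\pi \sigma \in L^2(\pi; \hs)$ and $X := \ip{f, \pi(Y)}$. Then the loss \eqref{eq:loss-general} is at least
  \begin{equation} \label{eq:XG}
    (1 - X)^2 + \frac{1 - G}{m G} X^2,
  \end{equation}
  with equality if $Y$ is a constant multiple of $F$. For the averaged weights,
  \begin{equation} \label{eq:ridge}
    X = \E \norm{P_\vw f}^2 \ge \frac{z}{1+z}, \qquad z := \frac{M G}{1 - G} .
  \end{equation}
\end{lemma}

\begin{proof}
  We have $U_u F(w) = f(u) F(uw)$. By symmetry of $\pi$, it follows that $U_u \pi(F) = f(u) \pi(F)$. Hence $\pi(F)$ is a multiple of $f$, with factor $\ip{f, \pi(F)} = G$.

  Since $Y(w)$ is parallel to $\ns(w)$, we have $X = \pi(\ip{F, Y})$ and thus $\pi(\norm{Y}^2) \ge X^2/G$. Also $\norm{\pi(Y)}^2 \ge X^2$. Both are equalities if $Y$ is a multiple of $F$. Inserting them into the loss
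  \[
    1 - 2X + \left( 1 - \frac1m \right) \norm{\pi(Y)}^2 + \frac1m \pi\left( \norm{Y}^2 \right)
  \]
  shows \eqref{eq:XG}.

  The equality in \eqref{eq:ridge} follows from \eqref{eq:mean}. The mean $\bar{F} := \frac1M \sum_i F(w_i)$ lies in the range of $P_\vw$. Therefore
  \[
    G^2 = \left( \E \ip{P_\vw f, \bar{F}} \right)^2 \le X \, \E \norm{\bar{F}}^2 = X \, \frac{G + (M-1) G^2}{M},
  \]
  which is the inequality in \eqref{eq:ridge}.
\end{proof}

If $G = 0$, almost all neurons are orthogonal to $f$. Then $X = 0$ and the loss is at least one, for all outer weights.

\subsection{Initialization}

\begin{lemma} \label{lemma:init}
  The initial distribution satisfies
  \begin{equation} \label{eq:G0}
    \frac{1}{12 k^{5/2}} \le \binom{d}{k} G(\pi_0) \le 1,
    \qquad
    \ell(\pi_0) \le 1 + \frac{M^2}{m N_{d,k}} .
  \end{equation}
  Particle gradient flow from the atoms of $\pi_0$ is locally well posed, and it is symmetric for as long as it exists and is unique.
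\end{lemma}

\begin{proof}
  Write $d = 2n+1$ and $s := x_1 + \dots + x_d$. The neurons of $\pi_0$ are the functions $U_u g$ with
  \[
    g := \relu(s - 1/2) = \relu(s) - (1 + \sgn s)/4 .
  \]

  \emph{Fourier coefficients.} Let $\beta_i := 4^{-i} \binom{2i}{i}$. For $0 \le j \le n$, we have
  \[
    \mu_j := \E \left[ x_1 \cdots x_{2j} \, \one\{x_1 + \dots + x_{2n} = 0\} \right] = (-1)^j \beta_n \binom{n}{j} \Big/ \binom{2n}{2j} .
  \]
  Indeed, the event has probability $\beta_n$, on it $\prod_{i \le 2n} (1 + y x_i) = (1 - y^2)^n$, and we compare the coefficients of $y^{2j}$. Averaging over one and two variables gives
  \[
    \E_{x_1} [x_1 \sgn s] = \one\{s - x_1 = 0\},
    \quad
    \E_{x_1, x_2} [x_1 x_2 \relu(s)] = \tfrac14 \one\{|s - x_1 - x_2| = 1\},
  \]
  and the last expression equals $\frac12 \E_{x_2} \one\{s - x_1 = 0\}$. The function $\sgn s$ is odd and $\relu(s) - s/2$ is even. Hence the Fourier coefficients of $g$ are $\mu_j/2$ in degree $2j+2$, they are $-\mu_j/4$ in degree $2j+1 \ge 3$, and they are $1/2 - \beta_n/4$ and $\E g > 0$ in degrees one and zero. None of them vanishes.

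  \emph{Bounds for $G$.} We have $G(\pi_0) = \ip{f,g}^2 / \norm{g}^2$. All $\binom{d}{k}$ coefficients of degree $k$ are equal, so that the upper bound follows from Parseval's identity. For the lower bound, let $k = 2j+2$. Expanding the factorials, we find
  \[
    \mu_j^2 = \beta_n \beta_{n-j} \beta_j \Big/ \binom{2n}{2j},
    \qquad
    \binom{d}{k} = \frac{d (d-k+1)}{k(k-1)} \binom{2n}{2j} .
  \]
  The sequence $(4i+1) \beta_i^2$ is increasing, and hence $\beta_i \ge (4i+1)^{-1/2}$. With $\norm{g}^2 \le \norm{\relu(s)}^2 = d/2$ and $k \le d/2$, we obtain
  \[
    \binom{d}{k} G(\pi_0) \ge \frac{d-k+1}{2k(k-1)} \beta_n \beta_{n-j} \beta_j
    \ge \frac{d}{4k^2} \cdot \frac{1}{2d} \cdot \frac{1}{\sqrt{2k}}
    \ge \frac{1}{12 k^{5/2}} .
  \]

  \emph{Initial loss.} Replacing all $w_i$ by $u w_i$ preserves the Gram matrix and multiplies all $\ip{f, \sigma(w_i)}$ by $f(u)$. Therefore it multiplies $\va(\vw)$ by $f(u)$, and $\ea_{\pi_0}(uw) = f(u) \ea_{\pi_0}(w)$. The function $\ip{f, \sigma} / \norm{\sigma}^2$ transforms in the same way, and the support of $\pi_0$ is a single orbit. Hence $Y$ is a constant multiple of $F$, and $\ell(\pi_0)$ equals \eqref{eq:XG}.

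  Since $\pi_0$ is invariant under permutations of the coordinates, $\E \norm{P_\vw \chi}^2 = X$ for all parities $\chi$ of degree $k$. These are orthonormal and $P_\vw$ has rank at most $M$, so that $\binom{d}{k} X \le M$. With $0 \le X \le 1$, we conclude that
  \[
    \ell(\pi_0) \le 1 + \frac{X^2}{m G(\pi_0)} \le 1 + \frac{M^2}{m N_{d,k}} .
  \]

  \emph{Gradient flow.} As no Fourier coefficient of $g$ vanishes, the $2^d$ functions $U_u g$ are a basis of $\hs$. In addition, $v^T x - 1/2 \ne 0$ for all $v, x \in \{\pm 1\}^d$. By Lemma \ref{lemma:finite}, the loss is therefore a smooth function of the particles $(w_v)_{v \in \{\pm 1\}^d}$ near their initial values $w_v = (v, 1/2)$. The orthogonal maps $(w_v)_v \mapsto (u \, w_{u \odot v})_v$ preserve the loss and fix the initial values. Hence they fix any unique solution, whose empirical measure is then symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{th:parity}: Sparse Parities}

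Let $\kappa := M/m > 2$ and $z^* := 1 - 2/\kappa$. For a symmetric measure with finite loss and $z > 0$, the bound \eqref{eq:XG} reads
\begin{equation} \label{eq:Xz}
  \ell \ge (1-X)^2 + \kappa X^2 / z .
\end{equation}
The right hand side is increasing for $X \ge z/(\kappa + z)$. By \eqref{eq:ridge}, we can replace $X$ with $z/(1+z)$ and obtain $\ell \ge (1 + \kappa z)/(1+z)^2$. In particular, every symmetric measure with $z = z^*$ satisfies
\begin{equation} \label{eq:barrier}
  \ell \ge \frac{M^2}{4m(M-m)} = 1 + \frac{(M-2m)^2}{4m(M-m)} .
\end{equation}
For $0 < z \le z^*$, the inequalities \eqref{eq:Xz} and \eqref{eq:ridge} give
\begin{equation} \label{eq:inside}
  \ell - 1 \ge X \left[ X \, \frac{z + \kappa}{z} - 2 \right] \ge X \left[ \frac{z + \kappa}{1 + z} - 2 \right] \ge \frac{\kappa - 2}{2} X \ge 0,
\end{equation}
because $(z + \kappa)/(1+z)$ is decreasing and equals $(\kappa + 2)/2$ at $z^*$. The resulting bound also holds for $z = 0$, where $X = 0$.

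By Lemma \ref{lemma:init} and \eqref{eq:range}, the initial distribution satisfies
\[
  z(\pi_0) \le \frac{2M}{N_{d,k}} \le \frac{(M-2m)^2}{2M^2} < z^*,
  \qquad
  \ell(\pi_0) \le 1 + \frac{(M-2m)^2}{4mM} .
\]
A symmetric measure with loss less than one has $z > z^*$ by \eqref{eq:inside}. Since $z$ is weakly continuous, any symmetric path from $\pi_0$ to this measure passes through $z = z^*$, and \eqref{eq:barrier} shows the last claim of the theorem.

The initial loss is strictly smaller than the right hand side of \eqref{eq:barrier}. Hence symmetric descent paths remain in the region $z < z^*$. There, \eqref{eq:inside} yields $\ell \ge 1$ and
\[
  1 - \E \norm{f_\vw - f}^2 = X \le \frac{2 (\ell(\pi_0) - 1)}{\kappa - 2} \le \frac{2M^2}{(M-2m) N_{d,k}} .
\]

\subsection{Proof of Theorem \ref{th:rule}: Other Outer Weights}
\label{app:rule}

Minimizing \eqref{eq:XG} over $X$, we see that the smallest loss \eqref{eq:loss-general} over all outer weights for a symmetric measure is
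\begin{equation} \label{eq:best}
  \left( 1 + \frac{m G}{1 - G} \right)^{-1} \ge 1 - 2 m G .
\end{equation}
Hence the end point of the path has $G > 4/M$, whereas $G(\pi_0) \le 4/M$ by \eqref{eq:G0}. Consider a measure on the path with $G = 4/M$. By Lemma \ref{lemma:symmetric}, the choice $a \sigma = F/G$ represents $f$ exactly, with $\pi(\norm{a \sigma}^2) = 1/G$. Since the rule is $M$-accurate, $(1 - X)^2 \le 1/(MG) = 1/4$ and thus $X \ge 1/2$. By \eqref{eq:XG} and $G \le 1/2$, the loss is at least $1/(8mG) = M/(32m)$.

To justify the remark after the theorem, note that the left hand side of \eqref{eq:best} is decreasing in $G$, that $G$ is linear in $\pi$, and that $G(\pi_0) \le \binom{d}{k}^{-1} < 2^{-k} = G(\pi_*)$.

\subsection{Proof of Theorem \ref{th:weak}: Paths without Symmetry}

Let $f_0 := \alpha \sigma(1/2)$, which is orthogonal to $r$. The function $\rho(w) := \dist(f_0, \real \sigma(w))^2$ is bounded and continuous on $\wdom$, vanishes at $1/2$, and has a positive minimum $\rho_0$ on $[0, 1/4]$. Choose $t_0 \in (0, 1/2)$ with $\gamma_0 := 1/m - 2/M - t_0/(1-t_0) > 0$ and define
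\[
  \mathcal{U} := \{ \pi : \pi(\rho) < t_0 \rho_0 \}.
\]

Only neurons with $w < 1/4$ can have $\ip{r, \sigma(w)} \ne 0$. By Markov's inequality, they have mass at most $t_0$ if $\pi(\rho) \le t_0 \rho_0$. For such measures with finite loss, Theorem \ref{th:main} gives $\ell \ge \norm{r}^2 + \gamma_0 \Var$. This proves the first claim.

For the second claim, let $\pi(\rho) \le t_0 \rho_0$ and $\ell(\pi) \le \norm{r}^2 + \eta$. Then $\Var \le \eta/\gamma_0$. With the notations of Appendix \ref{app:main}, we have $\ip{r, Y - \ef} = -X$ on a set of mass at least $1/2$, so that $X^2 \le 2 \norm{r}^2 \Var$. From $\epsilon^2 \le \ell$, we obtain $\Gamma \le \eta + 2X$. Therefore
\[
  \pi(\rho) \le \pi\left( \norm{Y - f_0}^2 \right) = \Gamma + \Var
  \le \eta + 2 \norm{r} \sqrt{2 \eta/\gamma_0} + \eta/\gamma_0 .
\]
Choose $\eta$ so small that the right hand side is less than $t_0 \rho_0$. Then no measure with loss at most $\norm{r}^2 + \eta$ has $\pi(\rho) = t_0 \rho_0$. Since $\pi_\tau(\rho)$ is continuous in $\tau$, the descent path cannot leave $\mathcal{U}$.

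For the third claim, let $y_0 := 1/2, y_1, y_2, \dots$ be distinct and dense in $\wdom$. Let $C_j \ge 1$ be an upper bound for $\norm{\va_1(\vw) \sigma(w_1) - f}^2$ on the finite set $\{y_0, \dots, y_j\}^M$. For $\theta \in (0,1)$, let $\pi$ assign the mass $p_j := \theta 2^{-j}/C_j$ to $y_j$, $j \ge 1$, and the rest to $y_0$. If all samples equal $y_0$, then $\va_1(\vw) \sigma(w_1) = f_0$. The largest sampled index is $j \ge 1$ with probability at most $M p_j$. By \eqref{eq:bias-variance} and Jensen's inequality,
\[
  \ell(\pi) \le \pi\left( \norm{Y - f}^2 \right) \le \E \norm{\va_1(\vw) \sigma(w_1) - f}^2
  \le \norm{r}^2 + \sum_{j \ge 1} M p_j C_j = \norm{r}^2 + M \theta .
\]
Moreover, $\pi(\rho) \le \theta \norm{f_0}^2$. For small $\theta$, the measure $\pi$ is thus a starting point as in the second claim, and it has full support.

\end{document}
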